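# Mediation with External Summary Information by Reversed Regression

Claude

*Autonomous unpublished manuscript*

**Summary.** A mediation study can often draw on an external estimate of the total effect of an exposure ($A$) on an outcome ($Y$), given confounders ($C$). For continuous outcomes and mediators ($M$), Boss et al. (2023) showed that imposing this estimate as a constraint improves estimation of the natural direct and indirect effects, by amounts governed by a partial $R^2$. We give a short, self-contained proof of their theorem. When the likelihood is factored as $Y\mid A,C$ times $M\mid Y,A,C$, the nonlinear constraint fixes one coefficient of the first factor and leaves the second alone. The constrained estimator therefore has a closed form, and its limit follows from least squares and Slutsky's theorem. The proof needs no likelihood derivatives, information matrices, or asymptotic theory for maximum likelihood. As a separate application, we correct the limiting variance given for the soft constraint estimator.

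**Key words:** Constrained maximum likelihood; Data integration; Factored likelihood; Mediation analysis.

## 1. Introduction

Mediation analysis splits the total effect (TE) of an exposure into a natural direct effect (NDE) and a natural indirect effect (NIE). Mediators are often measured only in a small study, while the TE has been estimated in a much larger one. Boss et al. (2023) proposed maximizing the internal likelihood under the constraint that the TE equal the external estimate. Their main result, Theorem 2, gives the limiting distribution of this *hard constraint* estimator, and their Theorem 1 supplies the unconstrained benchmark. Our aim is a simpler proof of both.

The difficulty is that the TE contains a product of coefficients from the mediator and outcome models, so the constraint couples the two. Boss et al. compute the estimator by coordinate descent. To find its limit, they differentiate the log-likelihood twice, take expectations block by block, and invert the information matrix. Identifying that inverse with the limiting covariance relies on general likelihood theory, here for a likelihood that contains an estimated quantity.

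General results offer other routes. Constrained likelihood asymptotics go back to Aitchison and Silvey (1958) and were developed for external information by Chatterjee et al. (2016). One can also correct an internal estimator by a multiple of the gap between the external and internal summaries (Bickel et al., 1993, Section 3.2; Hu et al., 2022; see Wang and Lin, 2026, for a recent account). To recover Theorem 2 this way, one must still prove that the constrained maximizer is consistent and asymptotically equivalent to the corrected estimator. We avoid this step with an older device, Anderson's (1957) factorization of a normal likelihood into regressions with separate parameters. Its use for seemingly unrelated regressions is reviewed by Drton, Andersson, and Perlman (2006). The device is classical; our contribution is to notice that it solves this constrained mediation problem.

This has three consequences. First, the hard constraint estimator exists, is unique, and is explicit in finite samples. Second, Theorem 2 follows by substitution, with confounders included throughout. Third, the same parametrization gives the limit of the soft constraint estimator, which in general differs from that in Theorem 4 of Boss et al. All references to their results are to the June 2023 arXiv version.

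Section 2 sets up the model and gives the closed form. Section 3 states the limit theorems, and Section 4 concludes. Proofs are in Appendices A and B.

## 2. Methods

### 2.1 Notation and Model Specifications

Observation $i=1,\dots,n$ consists of an outcome $Y_i$, mediators $M_i\in\mathbb R^p$, an exposure $A_i$, and covariates $C_i\in\mathbb R^{p_c}$ including an intercept. Stacking the observations in rows gives $Y,M,A,C$. Given $X=(A,C)$, the observations are independent, with

$$
\begin{aligned}
[Y_i\mid M_i,A_i,C_i]&\sim N(M_i^\top\beta+A_i\beta_a+C_i^\top\beta_c,\ \sigma_e^2),\\
[M_i\mid A_i,C_i]&\sim N(A_i\alpha+\alpha_cC_i,\ \Sigma),
\end{aligned}\tag{1}
$$

where $\sigma_e^2>0$ and $\Sigma$ is positive definite. The targets are

$$
\mathrm{NDE}=\beta_a,\qquad \mathrm{NIE}=\alpha^\top\beta,\qquad \mathrm{TE}=\theta=\beta_a+\alpha^\top\beta .
$$

Our $\alpha,\beta,\Sigma,\theta$ are the $\alpha_a,\beta_m,\Sigma_m,\theta_a^I$ of Boss et al.

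Equivalently, $(M_i,Y_i)$ follows a multivariate normal regression on $(A_i,C_i)$, with exposure coefficients $(\alpha,\theta)$ and error covariance

$$
V=\begin{pmatrix}\Sigma&\Sigma\beta\\ \beta^\top\Sigma&\sigma_t^2\end{pmatrix},
\qquad \sigma_t^2=\sigma_e^2+\beta^\top\Sigma\beta .
$$

Every choice of coefficients and positive definite $V$ arises exactly once. The partial $R^2$ of the mediators is

$$
R^2=\beta^\top\Sigma\beta/\sigma_t^2=1-\sigma_e^2/\sigma_t^2 .
$$

Let $\tilde A$ be the residual from regressing $A$ on $C$, and put $a_n=\|\tilde A\|$. As in Boss et al., $\sigma_a^2\in(0,\infty)$ is the variance of the exposure after linear adjustment for the confounders. Of the design we use only that $a_n^2/n\to_p\sigma_a^2$ and that $X$ has full column rank with probability tending to one. Both hold for i.i.d. $(A_i,C_i)$ with a finite, nonsingular second moment matrix. We work on the full rank event and take $n\ge p+p_c+2$, so that $(X,M,Y)$ also has full column rank almost surely.

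### 2.2 The Reversed Model

Conditioning in the opposite order to (1) gives

$$
\begin{aligned}
[Y_i\mid A_i,C_i]&\sim N(A_i\theta+C_i^\top\theta_c,\ \sigma_t^2),\\
[M_i\mid Y_i,A_i,C_i]&\sim N(Y_i\gamma+A_i\delta+\delta_cC_i,\ \Omega),
\end{aligned}\tag{2}
$$

where $\gamma=\Sigma\beta/\sigma_t^2$ and $\alpha=\delta+\gamma\theta$. Conversely, any coefficients in (2), with $\sigma_t^2>0$ and $\Omega$ positive definite, define a multivariate normal regression with positive definite $V$. Thus (2) is a reparametrization of (1) in which the parameters of the two lines vary separately. It carries no causal interpretation.

Writing the exponent of the $N(0,V)$ density at $(m,y)$ in both orders gives

$$
m^\top\Sigma^{-1}m+\frac{(y-\beta^\top m)^2}{\sigma_e^2}
=\frac{y^2}{\sigma_t^2}+(m-\gamma y)^\top\Omega^{-1}(m-\gamma y).\tag{3}
$$

Comparing coefficients,

$$
\Omega^{-1}=\Sigma^{-1}+\frac{\beta\beta^\top}{\sigma_e^2},\qquad
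\frac{\beta}{\sigma_e^2}=\Omega^{-1}\gamma,\qquad
\frac1{\sigma_e^2}=\frac1{\sigma_t^2}+\gamma^\top\Omega^{-1}\gamma .\tag{4}
$$

The definition of $\gamma$ and the middle identity also give

$$
\beta^\top\gamma=R^2,\qquad \beta^\top\Omega\beta=\sigma_e^2R^2 .\tag{5}
$$

### 2.3 Maximum Likelihood Estimation without External Information

We use one textbook fact (Anderson, 2003, Section 8.2). Consider a normal linear regression with one or several responses and with unrestricted coefficients and error covariance. If the regressors and responses together have full column rank, the likelihood has a unique maximizer. It consists of the least squares coefficients and the residual cross-product matrix divided by $n$.

A hat without a superscript denotes the unconstrained maximum likelihood estimator. By invariance under reparametrization, all the identities above also hold with hats. The unconstrained estimators of the NDE, NIE, and TE are $\hat\beta_a$, $\hat\alpha^\top\hat\beta$, and $\hat\theta$.

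### 2.4 Maximum Likelihood Estimation with External Information

Let $\hat\theta^E$ be the external estimate of the TE. The hard constraint estimator, marked by $H$, maximizes the full likelihood of (1), variance parameters included, subject to $\beta_a+\alpha^\top\beta=\hat\theta^E$. It gives

$$
\widehat{\mathrm{NIE}}^H=(\hat\alpha^H)^\top\hat\beta^H,\qquad
\widehat{\mathrm{NDE}}^H=\hat\theta^E-\widehat{\mathrm{NIE}}^H .
$$

**Lemma 1.** *Put $d=\hat\theta^E-\hat\theta$ and $q=a_n^2d^2/(n\hat\sigma_t^2)$. For every value of $\hat\theta^E$, the hard constraint estimator exists and is unique, and*

$$
\hat\alpha^H=\hat\alpha+\hat\gamma\,d,\qquad
\hat\beta^H=\frac{1+q}{1+q\hat R^2}\,\hat\beta .
$$

*Proof.* Given in Appendix A.

## 3. Asymptotic Efficiency Results

Write $Q=\sigma_e^2\alpha^\top\Sigma^{-1}\alpha$. We read $N(0,0)$ as a point mass, so the case $\alpha=\beta=0$ need not be excluded.

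### 3.1 Asymptotic Distributions of the Unconstrained and Hard Constraint Estimators

**Theorem 1** (Boss et al., 2023, Theorem 1). *As $n\to\infty$,*

$$
\sqrt n\begin{pmatrix}\hat\alpha-\alpha\\ \hat\beta_a-\beta_a\\ \hat\beta-\beta\end{pmatrix}
\to_d N\left(0,\begin{pmatrix}
\Sigma/\sigma_a^2&0&0\\
0&\sigma_e^2/\sigma_a^2+Q&-\sigma_e^2\alpha^\top\Sigma^{-1}\\
0&-\sigma_e^2\Sigma^{-1}\alpha&\sigma_e^2\Sigma^{-1}
\end{pmatrix}\right).
$$

*The errors of the unconstrained NDE, NIE, and TE estimators, multiplied by $\sqrt n$, have centered normal limits with respective variances*

$$
\sigma_e^2/\sigma_a^2+Q,\qquad \beta^\top\Sigma\beta/\sigma_a^2+Q,\qquad \sigma_t^2/\sigma_a^2 .
$$

*Proof.* Given in Appendix B.

**Theorem 2** (Boss et al., 2023, Theorem 2). *If $\sqrt n(\hat\theta^E-\theta)\to_p0$, then*

$$
\sqrt n\begin{pmatrix}\hat\alpha^H-\alpha\\ \hat\beta^H-\beta\end{pmatrix}
\to_d N\left(0,\begin{pmatrix}
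\sigma_a^{-2}\big(\Sigma^{-1}+\beta\beta^\top/\sigma_e^2\big)^{-1}&0\\
0&\sigma_e^2\Sigma^{-1}
\end{pmatrix}\right).
$$

*Both $\sqrt n(\widehat{\mathrm{NDE}}^H-\mathrm{NDE})$ and $\sqrt n(\widehat{\mathrm{NIE}}^H-\mathrm{NIE})$ converge in distribution to $N(0,v_H)$, where*

$$
v_H=\frac{\sigma_e^2}{\sigma_a^2}R^2+Q=\frac{\beta^\top\Sigma\beta}{\sigma_a^2}(1-R^2)+Q .
$$

*Proof.* Given in Appendix B.

Theorem 2 does not require $\hat\theta^E$ to be independent of the internal data. The reversed model explains each of its features. By (4), the first covariance block is $\Omega/\sigma_a^2$, so knowing the TE replaces $\operatorname{Var}(M_i\mid A_i,C_i)$ by $\operatorname{Var}(M_i\mid Y_i,A_i,C_i)$. The second block is unchanged because the correction to $\hat\beta$ is quadratic in $d$. Finally, Lemma 1 and (5) give the exact identity

$$
\widehat{\mathrm{NIE}}^H=\frac{1+q}{1+q\hat R^2}\big(\hat\alpha^\top\hat\beta+\hat R^2d\big).
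$$

To first order, the constraint assigns a fraction $R^2$ of the discrepancy $d$ to the NIE and the rest to the NDE. This is why a large $R^2$ favors the former and a small $R^2$ the latter.

### 3.2 Asymptotic Distribution of the Soft Constraint Estimator

This subsection is not needed for Theorems 1 and 2. Write the likelihood of (1) as $L(\theta,\psi)$, where $\psi=(\alpha,\alpha_c,\Sigma,\beta,\beta_c,\sigma_e^2)$ and $\beta_a=\theta-\alpha^\top\beta$. Boss et al. give $\theta$ the working distribution $N(\hat\theta^E,\lambda_n)$, with $\lambda_n=s^2\widehat{\operatorname{Var}}(\hat\theta^E)>0$. Their soft constraint estimator $\hat\psi^S$ maximizes the integral of $L$ against this distribution. The TE is estimated by the posterior mean $\hat\theta^S$ at $\hat\psi^S$, the NIE by $(\hat\alpha^S)^\top\hat\beta^S$, and the NDE by their difference.

**Theorem 3.** *Let $\hat\theta^E$ be independent of the internal data, with $\sqrt n(\hat\theta^E-\theta)\to_dN(0,\kappa^2)$ for some $\kappa^2\ge0$, and let $n\lambda_n\to_p\tau^2\in(0,\infty)$. Put*

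$$
w=\frac{\sigma_t^2}{\sigma_t^2+\sigma_a^2\tau^2},\qquad
v_T=(1-w)^2\frac{\sigma_t^2}{\sigma_a^2}+w^2\kappa^2 .
$$

*Then*

$$
\sqrt n\begin{pmatrix}\hat\alpha^S-\alpha\\ \hat\beta^S-\beta\end{pmatrix}
\to_dN\left(0,\begin{pmatrix}\Omega/\sigma_a^2+v_T\gamma\gamma^\top&0\\0&\sigma_e^2\Sigma^{-1}\end{pmatrix}\right).
$$

*The errors of the soft constraint NDE, NIE, and TE estimators, multiplied by $\sqrt n$, have centered normal limits with respective variances*

$$
v_H+(1-R^2)^2v_T,\qquad v_H+R^4v_T,\qquad v_T .
$$

*Proof.* Given in Appendix B.

Theorem 4 of Boss et al. assumes only that $n\lambda_n\to_p\tau^2$ and that $\hat\theta^E$ is consistent. The NIE variance stated there simplifies to $\beta^\top\Sigma\beta(1-wR^2)/\sigma_a^2+Q$. The variance in Theorem 3 equals this expression plus

$$
R^4w^2(\kappa^2-\tau^2).
$$

Their statement therefore needs a further hypothesis. In the setting of Theorem 3 with $\beta\ne0$, it is correct exactly when $\kappa^2=\tau^2$. For fixed $s^2$ and a consistently estimated external variance, this means $s^2=1$.

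## 4. Discussion

The constraint on the TE is nonlinear only in the causal ordering of the variables. In the reversed ordering it fixes a single regression coefficient, so an exact formula replaces both the iterative algorithm and the likelihood asymptotics.

Lemma 1 is algebraic and holds for any data of full rank. The limit theorems use the normal model (1) with a fixed number of mediators, as in Boss et al. Theorem 3 does not cover their empirical Bayes choice of $s^2$, for which $n\lambda_n$ need not converge to a constant. Exposure–mediator interactions and discrete outcomes would also need other arguments, since the reversed model is then generally not a pair of linear regressions.

## Appendix A

### Hard Constraint (Proof of Lemma 1)

The likelihood is the product of the two regression likelihoods in (2), and the constraint $\theta=\hat\theta^E$ involves only the first. The second is therefore uniquely maximized at the same $(\hat\gamma,\hat\delta,\hat\delta_c,\hat\Omega)$ as without the constraint. Hence

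$$
\hat\alpha^H=\hat\delta+\hat\gamma\hat\theta^E=\hat\alpha+\hat\gamma d .
$$

The first factor is uniquely maximized by regressing $Y-A\hat\theta^E$ on $C$. The residual is that of $Y$ on $X$, minus the vector $d\tilde A$, which is orthogonal to it. By Pythagoras, the estimate of $\sigma_t^2$ becomes $\hat\sigma_t^2+a_n^2d^2/n=(1+q)\hat\sigma_t^2$.

By (4),

$$
\beta=\frac{\Omega^{-1}\gamma}{\sigma_t^{-2}+\gamma^\top\Omega^{-1}\gamma},
$$

and the two terms of the denominator make up fractions $1-R^2$ and $R^2$ of their sum $\sigma_e^{-2}$. The constraint divides the estimate of the first term by $1+q$ and changes nothing else in this formula. It thus multiplies the estimated denominator by

$$
\frac{1-\hat R^2}{1+q}+\hat R^2=\frac{1+q\hat R^2}{1+q}.\qquad\blacksquare
$$

## Appendix B

Throughout, let $(m,y)\sim N(0,V)$, and let $b\sim N(0,\sigma_e^2\Sigma^{-1})$ be independent of $(m,y)$. The two sides of (3) say that

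$$
y-\beta^\top m\sim N(0,\sigma_e^2)\ \text{ is independent of } m,\qquad
m-\gamma y\sim N(0,\Omega)\ \text{ is independent of } y.\tag{6}
$$

### Proof of Theorem 1

We use the usual rotation of normal regression theory. Condition on $X$. Let $u_0=\tilde A/a_n$, and let $u_1,\dots,u_k$, with $k=n-p_c-1$, be an orthonormal basis of the orthogonal complement of the columns of $X$. The error matrix $\mathcal E$ in the regression of $(M,Y)$ on $X$ has independent $N(0,V)$ rows. So the vectors $(m_j,y_j)=\mathcal E^\top u_j$, $0\le j\le k$, are also independent $N(0,V)$. Least squares gives

$$
a_n(\hat\alpha-\alpha,\ \hat\theta-\theta)=(m_0,y_0),\qquad
\hat V=\frac1n\sum_{j=1}^k\binom{m_j}{y_j}\binom{m_j}{y_j}^{\!\top}.
$$

By the law of large numbers, $\hat V\to_pV$. Hence $\hat\Sigma,\hat\beta,\hat\gamma,\hat\sigma_t^2$, which are continuous functions of $\hat V$, are consistent. The upper right block of $\hat V$ is $\hat\Sigma\hat\beta$, so

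$$
(n\hat\Sigma)^{1/2}(\hat\beta-\beta)
=\Big(\sum_{j=1}^km_jm_j^\top\Big)^{-1/2}\sum_{j=1}^km_j\,(y_j-\beta^\top m_j).
$$

Given $y_0$ and all the $m_j$, this vector is exactly $N(0,\sigma_e^2I)$, by (6). It is therefore independent of $(m_0,y_0)$, and their joint law depends on neither $n$ nor $X$. Slutsky's theorem now gives, unconditionally,

$$
\sqrt n\,(\hat\alpha-\alpha,\ \hat\theta-\theta,\ \hat\beta-\beta)\to_d(m/\sigma_a,\ y/\sigma_a,\ b).\tag{7}
$$

Since

$$
\hat\alpha^\top\hat\beta-\alpha^\top\beta=\hat\beta^\top(\hat\alpha-\alpha)+\alpha^\top(\hat\beta-\beta)\tag{8}
$$

and $\hat\beta_a=\hat\theta-\hat\alpha^\top\hat\beta$, the scaled NIE and NDE errors converge, jointly with (7), to

$$
\beta^\top m/\sigma_a+\alpha^\top b
\qquad\text{and}\qquad
(y-\beta^\top m)/\sigma_a-\alpha^\top b .
$$

The stated variances and covariances follow because $m$, $y-\beta^\top m$, and $b$ are independent. $\blacksquare$

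### Proof of Theorem 2

By hypothesis, $\sqrt n\,d=-\sqrt n(\hat\theta-\theta)+o_p(1)$, so $q=O_p(n^{-1})$. The factor multiplying $\hat\beta$ in Lemma 1 lies between $1$ and $1+q$. Substituting (7) into Lemma 1 therefore gives

$$
\sqrt n\,(\hat\alpha^H-\alpha,\ \hat\beta^H-\beta)\to_d\big((m-\gamma y)/\sigma_a,\ b\big).
$$

The two components are independent. By (6), the first has covariance $\Omega/\sigma_a^2$, which is the stated block by (4).

Applying (8) to $(\hat\alpha^H,\hat\beta^H)$ shows that the scaled NIE error converges to

$$
G=\beta^\top(m-\gamma y)/\sigma_a+\alpha^\top b .
$$

The NDE and NIE errors sum to $\hat\theta^E-\theta=o_p(n^{-1/2})$, so the scaled NDE error converges to $-G$. By (5),

$$
\operatorname{Var}(G)=\beta^\top\Omega\beta/\sigma_a^2+Q=\sigma_e^2R^2/\sigma_a^2+Q .
$$

Finally, $\sigma_e^2R^2=\beta^\top\Sigma\beta(1-R^2)$ by the definition of $R^2$. $\blacksquare$

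### Proof of Theorem 3

For fixed $\psi$, the integrand defining $\hat\psi^S$ is proportional to a normal density in $\theta$ with precision $A^\top A/\sigma_e^2+1/\lambda_n$. Its maximizer is the posterior mean, and its integral is its maximum times $(2\pi/\text{precision})^{1/2}$. Thus the soft constraint estimators are exactly the joint maximizers in $(\theta,\psi)$ of

$$
\log L(\theta,\psi)-\frac{(\theta-\hat\theta^E)^2}{2\lambda_n}-\frac12\log\Big(1+\frac{\lambda_nA^\top A}{\sigma_e^2}\Big).
$$

Use as variables $h=(h_\alpha,h_\theta)=(\alpha-\hat\alpha,\theta-\hat\theta)$ and $K=V^{-1}$. If $f$ is the last coordinate vector, then $f^\top Kf=\sigma_e^{-2}$ by (3). Maximizing over the coefficients of $C$ by least squares leaves the residual cross-product matrix $n\hat V+a_n^2hh^\top$. It remains to minimize

$$
n\{\operatorname{tr}(K\hat V)-\log\det K\}+a_n^2h^\top Kh+\frac{(h_\theta-d)^2}{\lambda_n}+\log(1+\lambda_nA^\top A\,f^\top Kf).
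$$

A minimum exists. Indeed, the last three terms are nonnegative, so on a sublevel set the first term confines $K$ to a compact set of positive definite matrices, and the second then bounds $h$.

Take any minimizer, and mark its covariance parameters with bars. Expanding $h^\top Kh$ as on the right of (3) and minimizing in $h$ gives

$$
h_\alpha=\bar\gamma h_\theta,\qquad h_\theta=\bar w d,\qquad
\bar w=\frac{\bar\sigma_t^2}{\bar\sigma_t^2+a_n^2\lambda_n}.\tag{9}
$$

Setting the derivative in $K$ to zero gives

$$
\bar V=\hat V+\frac{a_n^2}{n}hh^\top+rff^\top,\qquad
0\le r=\frac1n\cdot\frac{\lambda_nA^\top A}{1+\lambda_nA^\top A/\bar\sigma_e^2}\le\frac{\bar\sigma_e^2}{n}\le\frac{\bar\sigma_t^2}{n}.\tag{10}
$$

Using (9), the last column of (10) reads

$$
\bar\sigma_t^2=\hat\sigma_t^2+a_n^2h_\theta^2/n+r,\qquad
(\hat\sigma_t^2+r)\,\bar\gamma=\hat\sigma_t^2\hat\gamma .
$$

We have $|h_\theta|\le|d|=O_p(n^{-1/2})$. The first equation and $r\le\bar\sigma_t^2/n$ then give $\bar\sigma_t^2=O_p(1)$ and $r=O_p(n^{-1})$. The second gives $\bar\gamma\to_p\gamma$. Hence $h=O_p(n^{-1/2})$, and (10) yields $\bar V=\hat V+O_p(n^{-1})$. It follows that $\bar w\to_pw$. Since $\beta$ is a smooth function of $V$, it also follows that $\hat\beta^S=\hat\beta+O_p(n^{-1})$.

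Let $z\sim N(0,\kappa^2)$ be independent of $(m,y,b)$, and put $T=(1-w)y/\sigma_a+wz$. By (7) and (9),

$$
\sqrt n\,(\hat\alpha^S-\alpha,\ \hat\theta^S-\theta,\ \hat\beta^S-\beta)
\to_d\big((m-\gamma y)/\sigma_a+\gamma T,\ T,\ b\big).
$$

Here $T\sim N(0,v_T)$, and $T$, $m-\gamma y$, and $b$ are independent by (6). By (8) and (5), the scaled NIE and NDE errors converge to $G+R^2T$ and $(1-R^2)T-G$, respectively. Since $G\sim N(0,v_H)$ is independent of $T$, these limits have the stated variances. $\blacksquare$
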